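# Admissible Smoothing Processes for the General Kernel Functional Estimator

Claude

*Autonomous unpublished manuscript*

## – Necessary and Sufficient Conditions for Strong Consistency –

**Abstract**

We ask which smoothing processes may be used in the generalized bandwidth of Weißbach (2004). We assume a non-negative Lipschitz kernel supported on the smoothing window, a positive continuous target function, and the usual local convergence of the two processes involved. The limit of the smoothing process is continuous and strictly increasing, and the bandwidth parameter decreases slowly enough. Under these conditions the estimator is strongly consistent, uniformly on compact sets, if and only if that limit is a symmetric homeomorphism in the sense of quasiconformal theory. Hence some singular distributions are admissible, whereas a density with a jump is not. For kernels whose derivative has bounded variation we also characterize the rates up to the order of the kernel. In particular, for a Lipschitz target and a centered kernel, a bandwidth parameter proportional to $(\log n/n)^{1/3}$ yields an error of the same order exactly if the limit has a positive derivative in the Zygmund class.

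*AMS subject classifications.* 62G07, 62N02, 41A27
*Keywords.* Functional estimation, Hazard rate, Nearest neighbor bandwidth, Uniform consistency, Symmetric homeomorphism, Zygmund class, Inverse theorem.

## 1 Introduction

A variable kernel estimator spreads each observation over a window of its own. Breiman et al. (1977) let the window contain a given number of neighbors, and Devroye and Penrod (1986) proved uniform consistency of this estimator for uniformly continuous densities. Schäfer (1985, 1986) obtained consistency and rates under random censoring. In that setting neighbors can be counted in several ways, see Gefeller and Dette (1992) and Dette and Gefeller (1995). Weißbach (2004) unified these proposals by separating the process which is smoothed from a second monotone process, the smoothing process, which determines the windows. He proved strong consistency with a rate when the limit of the smoothing process has a positive Lipschitz derivative. Wied and Weißbach (2012) survey this line of work. Finer results, such as the bias expansion of Hall (1990) or the uniform rates of Giné and Sang (2010) for the square root law, use more derivatives of the bandwidth function. The uniform in bandwidth theory of Einmahl and Mason (2005) needs no such smoothness, but it concerns bandwidths attached to the point of estimation rather than to the observations.

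Once the smoothing process is separated from the target, it is natural to ask which smoothing processes are admissible. To our knowledge only sufficient conditions have been given. Under the assumptions of Section 3, which include a positive target and windows long enough for the noise to average out, we show that consistency is equivalent to one geometric property. Adjacent short intervals of equal length must carry asymptotically equal mass. The property depends neither on the kernel nor on the target, and it does not require a density. It is known from the boundary theory of quasiconformal mappings (Carleson (1967), Gardiner and Sullivan (1992)). Under a slightly stronger condition on the kernel we then determine the smoothness that is necessary and sufficient for the usual rates, which gives a converse to Weißbach's theorem. As an application we show that counting censored observations as neighbors can produce a spurious peak in a hazard estimate which persists as the sample grows.

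## 2 Model and notation

Let $\Psi_n(\cdot)$ and $\tilde\Psi_n(\cdot)$ be non-decreasing right-continuous processes on $\mathbb R$. They estimate non-random functions $\Psi(\cdot)$ and $\tilde\Psi(\cdot)$ on a bounded interval $(A,B)$ and may depend on each other in any way. Monotone functions are identified with the measures they induce. For a bandwidth parameter $p_n>0$ the generalized bandwidth is

$$R_n(t):=\inf\{r>0:\ \tilde\Psi_n(t+r)-\tilde\Psi_n(t-r)\ge p_n\},\tag{1}$$

and the derivative $\psi=\Psi'$ is estimated by

$$\psi_n(x):=\int_{\mathbb R}K_{R_n(t)}(x-t)\,d\Psi_n(t).\tag{2}$$

Here $K_h(z):=K(z/h)/h$, and likewise for other kernels, with $K_0=K_\infty:=0$. We use half-widths and kernels on $[-1,1]$. This is the estimator of Weißbach (2004), who uses full widths and kernels on $[-1/2,1/2]$. Typical choices of $\Psi_n$ are the empirical distribution function and the Nelson-Aalen estimator. Typical smoothing processes $\tilde\Psi_n$ are

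- a linear function, giving a fixed bandwidth,
- the empirical distribution function of all observed times, or of a pilot sample, giving nearest neighbor distances, and
- one minus the Kaplan-Meier estimator, giving the bandwidth of Gefeller and Dette (1992).

Throughout, $J$ is a compact subinterval of $(A,B)$, and "locally" means on every such $J$. A continuous strictly increasing $\tilde\Psi$ is called *symmetric* if

$$\beta(x,h):=\frac{|\tilde\Psi(x+h)-2\tilde\Psi(x)+\tilde\Psi(x-h)|}{\tilde\Psi(x+h)-\tilde\Psi(x-h)}\longrightarrow0\qquad(h\downarrow0)\tag{3}$$

locally uniformly in $x$. The term is that of Gardiner and Sullivan (1992) and does not refer to a center of symmetry.

Put $m:=\int uK(u)\,du$. The *order* of the kernel is $\nu:=1$ if $m\ne0$ and $\nu:=2$ if $m=0$. For $0<\alpha\le\nu$ let $\mathcal H_\nu^\alpha$ be the class of continuous functions on $(A,B)$ whose $\nu$-th difference with step $h$ is $O(h^\alpha)$ locally uniformly. Thus $\mathcal H_1^1$ is the local Lipschitz class and $\mathcal H_2^1$ is the strictly larger local Zygmund class.

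## 3 Strong consistency

We make the following assumptions.

**(A1)** $K$ is a probability density which vanishes outside $[-1,1]$ and is Lipschitz on $\mathbb R$ with constant $L$.

**(A2)** On $(A,B)$ the derivative $\psi$ is continuous and positive, and $\tilde\Psi$ is continuous and strictly increasing.

**(A3)** For every $J$ and every non-random sequence $q_n\to0$ with $nq_n/\log n\to\infty$, almost surely

$$\sup\{|\Psi_n(I)-\Psi(I)|:\ I\subset J\text{ an interval},\ \Psi(I)\le q_n\}=O\big(\sqrt{q_n\log n/n}\big).$$

The same holds for $\tilde\Psi_n$ and $\tilde\Psi$.

**(A4)** The $p_n$ are non-random, $p_n\to0$ and $\kappa:=\inf_n p_{n+1}/p_n>0$. For every $J$, with $\omega_J$ the modulus of continuity of $\tilde\Psi$ on $J$,

$$\varepsilon_n(J):=\big(\omega_J(\log n/n)/p_n\big)^{1/2}\longrightarrow0.\tag{4}$$

Assumption (A3) is the local convergence used by Weißbach (2004). For the empirical distribution function, and for the Kaplan-Meier and Nelson-Aalen estimators where the probability of being at risk is positive, see Stute (1982) and Schäfer (1986). For locally Lipschitz $\tilde\Psi$, condition (4) is the familiar $np_n/\log n\to\infty$. For any $\tilde\Psi$ as in (A2) it holds if $p_n$ decreases slowly enough.

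**Theorem 3.1** *Assume (A1)–(A4).*

*(a) If $\tilde\Psi$ is symmetric, then almost surely $\psi_n\to\psi$ locally uniformly.*

*(b) If $\tilde\Psi$ is not symmetric, then almost surely $\psi_n$ does not converge to $\psi$ locally uniformly. Moreover, for some $J$ the error $\sup_J|\psi_n-\psi|$ does not tend to zero in probability.*

**Theorem 3.2** *Assume (A1)–(A4). Let $K'$ have bounded variation, let $0<\alpha\le\nu$ and let $\psi\in\mathcal H_\nu^\alpha$.*

*(a) If $\tilde\Psi$ has a positive derivative $\tilde\psi\in\mathcal H^\alpha_\nu$, then almost surely*

$$\sup_J|\psi_n-\psi|=O\big(\sqrt{\log n/(np_n)}+p_n^\alpha\big)\quad\text{for every }J.\tag{5}$$

*(b) Conversely, let $p_n=c(\log n/n)^{1/(2\alpha+1)}$ with $c>0$, so that the rate in (5) is $(\log n/n)^{\alpha/(2\alpha+1)}$. If (5) holds with positive probability, then $\tilde\Psi$ has a positive derivative $\tilde\psi\in\mathcal H_\nu^\alpha$.*

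In part (b), condition (4) amounts to $\omega_J(\delta)=o(\delta^{1/(2\alpha+1)})$. The existence and the positivity of the derivative are conclusions.

The main work lies in the converses. The estimator is consistent exactly if the variable bandwidth smoother asymptotically reproduces constants. Integrating this relation twice gives a slowly varying function which is comparable to the bandwidth. Therefore every magnified limit of $\tilde\Psi$ is bi-Lipschitz, and a second magnification shows that it is linear. For the rates we first show that $\beta$ decays like a power of $h$, and then linearize.

Several tools are borrowed. Repeated magnification is the method of tangent measures of Preiss (1987). Improvement of flatness by compactness comes from regularity theory, see e.g. Caffarelli (1989). The step from decay of $\beta$ to differentiability goes back to Carleson (1967). The proofs are given in the Appendix.

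**Remark 1.** For $\alpha=1$ and kernels as in Theorem 3.2, the positivity of $\tilde\psi$ assumed by Weißbach (2004) is necessary for his rate. His Lipschitz condition is necessary if $m\neq0$. If $m=0$, the exact condition is Zygmund's. Consistency alone needs much less, since there are symmetric functions whose measure is singular (Carleson (1967), see also Aleksandrov et al. (1999)). By Lemma A.4 every symmetric function satisfies (4) for $p_n\ge n^{-\gamma}$ with $\gamma<1$. Table I gives examples.

Table I: Smoothing limits on $(-1/2,1/2)$, for Lipschitz $\psi>0$, $p_n=(\log n/n)^{1/3}$ and kernels as in Theorem 3.2

| $\tilde\psi(t)$ | Consistent | Error $O(p_n)$ |
|---|---|---|
| positive and Lipschitz | yes | yes |
| $3+\sum_{i\ge0}2^{-i}\cos(2^it)$ | yes | exactly if $m=0$ |
| $\log(1/\lvert t\rvert)$ or its reciprocal | yes | no |
| none ($\tilde\Psi$ singular and symmetric) | yes | no |
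| $2+\operatorname{sign}t$, or $t^2$ | no | no |

**Remark 2.** The inconsistency at a jump can be computed. Assume (A1)–(A4), let $\tilde\Psi$ have finite positive one-sided derivatives $g_-$ and $g_+$ at $x_0$, and put $s:=(g_+-g_-)/(g_++g_-)$. Then almost surely

$$\psi_n(x_0)\longrightarrow\psi(x_0)\int_{-1}^1\frac{K(u)}{1-su}\,du,\tag{6}$$

see Section A.1. For $m=0$ and $s\ne0$ the integral exceeds 1 by Jensen's inequality, whichever the direction of the jump.

**Remark 3.** Let the Nelson-Aalen estimator be smoothed under independent right-censoring with a continuous censoring distribution. Let the hazard rate be continuous and positive, and let the probability of being at risk at $B$ be positive. With the Kaplan-Meier bandwidth, $\tilde\psi$ is the lifetime density, so the estimator is consistent under (A4). If all observed times count as neighbors, it is consistent exactly if their distribution function is symmetric.

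This fails in a standard design. Uniform accrual with a fixed closing date makes the censoring time uniform on an interval $[x_0,x_1]$. For a constant hazard rate $\lambda$ one finds $s=1/(1+2\lambda(x_1-x_0))$ at $x_0$. For the Epanechnikov kernel the factor in (6) is

$$\frac34\left(\frac2{s^2}-\frac{1-s^2}{s^3}\log\frac{1+s}{1-s}\right).$$

If $\lambda(x_1-x_0)=1/8$, the hazard rate at $x_0$ is overestimated by about 18.5 percent in the limit.

## A Appendix

Write $G:=\tilde\Psi$ and $\ell_n:=\log n/n$. The notation $J\Subset J'$ means that $J$ lies in the interior of the compact interval $J'\subset(A,B)$. Unnumbered constants $c,C>0$ may change from line to line.

A *bandwidth function* is a 1-Lipschitz function $\rho:\mathbb R\to[0,\infty)$. By inclusion of windows, $R_n$ is one unless it is identically infinite. Put

$$T_\rho f(x):=\int K_{\rho(t)}(x-t)f(t)\,dt,\qquad S_\rho(x):=\{t:|x-t|<\rho(t)\}.$$

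Only $t\in S_\rho(x)$ contribute to the integral, and the Lipschitz property gives

$$\rho(x\pm d)\le d\ \Longrightarrow\ S_\rho(x)\subset(x-d,x+d).\tag{7}$$

Let $h=\rho(x)>0$, $t\in S_\rho(x)$ and $u=(x-t)/\rho(t)$. From $|\rho(t)-h|\le|x-t|<\rho(t)$ we get

$$1-|u|\le h/\rho(t),\qquad \rho(t)\ge(h+|x-t|)/3.\tag{8}$$

Since $K(u)\le L(1-|u|)$, it follows that

$$K_{\rho(t)}(x-t)\le 9Lh/(h+|x-t|)^2,\tag{9}$$

$$|T_\rho\psi(x)-\psi(x)T_\rho1(x)|\le18L\sup_{t\in S_\rho(x)}|\psi(t)-\psi(x)|.\tag{10}$$

Let $r_p(t)$ be the solution $r$ of $G(t+r)-G(t-r)=p$. On each $J$ it exists for small $p$, is 1-Lipschitz, and tends to zero uniformly as $p\to0$. By (7), the way it is extended to a bandwidth function on $\mathbb R$ will not matter. A sequence of bandwidth functions $\rho_n$ is *adapted* if, locally uniformly,

$$\rho_n(t)\to0\quad\text{and}\quad G([t-\rho_n(t),t+\rho_n(t)])/p_n\to1.$$

Finally, define the magnifications

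$$\rho^{x,h}(y):=\frac{\rho(x+hy)}h,\qquad G^{x,h}(y):=\frac{G(x+hy)-G(x)}{G(x+h)-G(x-h)}.$$

Then $T_{\rho^{x,h}}1(0)=T_\rho1(x)$ and $\beta(x,h)=|G^{x,h}(1)+G^{x,h}(-1)|$.

We first remove the randomness, then prove the two parts of Theorem 3.1, and then turn to the rates.

### A.1 Reduction to a deterministic problem

**Lemma A.1** *On an event $\Omega_0$ of probability one, $(R_n)$ is adapted, and for all $J\Subset J'$, uniformly in $x\in J$ and with $\varepsilon_n=\varepsilon_n(J')$,*

$$G([x-R_n(x),x+R_n(x)])=p_n(1+O(\varepsilon_n)),\qquad\psi_n(x)-T_{R_n}\psi(x)=O(\varepsilon_n).$$

*Proof.* It suffices to treat countably many pairs $J\Subset J'$. Constants may depend on the outcome. Subadditivity gives $\omega_{J'}(\ell_n)\ge c\ell_n$, so $\ell_n/p_n=O(\varepsilon_n^2)$. By (A3) with $q_n=2p_n$, all intervals $I\subset J'$ with $G(I)\le2p_n$ satisfy $|\tilde\Psi_n(I)-G(I)|\le\eta_np_n$, where $\eta_n=C\varepsilon_n$. Hence, for large $n$,

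$$r_{p_n(1-2\eta_n)}\le R_n\le r_{p_n(1+\eta_n)}\quad\text{on }J.$$

This proves the first estimate and adaptedness.

Let $x\in J$ and $h=R_n(x)$. For large $n$ we have $p_n/2\le\omega_{J'}(2h)\le(1+2h/\ell_n)\omega_{J'}(\ell_n)$, and therefore $h\ge s_n:=\ell_n/(5\varepsilon_n^2)$. Note that $s_n=O(p_n)$ and $s_n/\ell_n\to\infty$. By (A3) with $q_n=s_n\max_{J'}\psi$, intervals $I\subset J'$ of length at most $s_n$ satisfy $|\Psi_n(I)-\Psi(I)|\le C\varepsilon_ns_n$. By subdivision, those of length at most $h$ satisfy $|\Psi_n(I)-\Psi(I)|\le C\varepsilon_nh$.

The function $w(t):=K_{R_n(t)}(x-t)$ is Lipschitz, and by (7) it vanishes outside $J'$ for large $n$. On $S_{R_n}(x)$ we have $|w'|\le(\sup K+2L)/R_n^2$ almost everywhere. For $I_i:=(x+ih,x+(i+1)h]\cap J'$, the bounds (8) and (9) give

$$\sup_{I_i}w+\int_{I_i}|w'|\le\frac C{h(1+i^2)}.$$

Integration by parts yields $|\int_{I_i}w\,d(\Psi_n-\Psi)|\le C\varepsilon_n/(1+i^2)$. Summation over $i\in\mathbb Z$ proves the second estimate. ∎

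Together with (7) and (10), the lemma shows that on $\Omega_0$

$$\psi_n-\psi\,T_{R_n}1\longrightarrow0\quad\text{locally uniformly.}\tag{11}$$

*Proof of (6).* The functions $(G(x_0+p_ny)-G(x_0))/p_n$ converge locally uniformly to the function with slope $g_-$ on $y<0$ and slope $g_+$ on $y>0$. By adaptedness, $R_n^{x_0,p_n}(y)$ converges to the half-width $\sigma(y)$ of the window of mass one around $y$ for this limit. By (9) and dominated convergence, $T_{R_n}1(x_0)\to T_\sigma1(0)$. On $S_\sigma(0)$ we have $\sigma(y)=(g_++g_-)^{-1}-sy$. The substitution $u=-y/\sigma(y)$ gives $T_\sigma1(0)=\int K(u)(1-su)^{-1}du$. Now use (11). ∎

### A.2 Sufficiency of symmetry

Let $G$ be symmetric and $(\rho_n)$ adapted. Take any $x_n\in J$, and put $h_n=\rho_n(x_n)$, $G_n=G^{x_n,h_n}$ and $\sigma_n=\rho_n^{x_n,h_n}$. For each $N\in\mathbb N$, the ratio of the increments of $G_n$ over two adjacent cells of the grid $\mathbb Z/N$ tends to one. Hence $G_n(y)\to y/2$ for rational $y$, and by monotonicity uniformly on bounded sets.

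We have $\sigma_n(y)\le1+|y|$, and adaptedness gives $G_n(y+\sigma_n(y))-G_n(y-\sigma_n(y))\to1$ uniformly on bounded sets. So $\sigma_n\to1$ uniformly on bounded sets. In particular,

$$\sup_{x\in J}\ \sup_{|t-x|\le2\rho_n(x)}|\rho_n(t)/\rho_n(x)-1|\longrightarrow0.\tag{12}$$

By (9) and dominated convergence, $T_{\rho_n}1(x_n)=T_{\sigma_n}1(0)\to1$. With (11) this proves Theorem 3.1(a). ∎

### A.3 Necessity of symmetry

Lemma A.2 and Proposition A.3 below are deterministic and invariant under reflection of the axis, so we may assume $m\ge0$. Put $m_2:=\int u^2K(u)\,du$ and

$$Q_1(u):=1_{\{u\ge0\}}-\int_{-\infty}^uK(v)\,dv,\qquad Q_2(u):=\begin{cases}\int_u^\infty(v-u)K(v)\,dv,&u\ge0,\\[2pt] \int_{-\infty}^u(u-v)K(v)\,dv,&u<0.\end{cases}$$

Both functions vanish outside $[-1,1]$. On $[-1,1]$ they satisfy $|Q_1(u)|\le L(1-|u|)^2$ and $0\le Q_2(u)\le L(1-|u|)^3$. Further, $\int Q_1=m$ and $\int Q_2=m_2/2$, and as distributions

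$$Q_1'=\delta_0-K,\qquad Q_2'=m\delta_0-Q_1.$$

For $\rho(x)>0$ define

$$V_\rho(x):=\int_{S_\rho(x)}Q_1\Big(\frac{x-t}{\rho(t)}\Big)dt,\qquad W_\rho(x):=\int_{S_\rho(x)}\rho(t)\,Q_2\Big(\frac{x-t}{\rho(t)}\Big)dt.$$

With $h=\rho(x)$, (8) bounds the two integrands in absolute value by $9Lh^2/(h+|x-t|)^2$ and $9Lh^3/(h+|x-t|)^2$. By dominated convergence, $T_\rho1(x)$, $V_\rho(x)$ and $W_\rho(x)$ are continuous under pointwise convergence of bandwidth functions whose limit is positive at $x$. By translation they are also continuous in $x$ on $\{\rho>0\}$. Integrating against a test function and using Fubini's theorem gives

$$V_\rho'=1-T_\rho1,\qquad W_\rho'=m\rho-V_\rho\qquad\text{on }\{\rho>0\}.\tag{13}$$

These are classical derivatives because the right sides are continuous. Moreover, with constants depending on $K$ only,

$$c\,\rho(x)^2\le W_\rho(x)\le C\rho(x)^2.\tag{14}$$

The upper bound follows from the bound on the integrand. For the lower bound put $a:=\frac14\int|u|K(u)\,du$. Since $Q_2(0-)+Q_2(0+)=4a$ and $|Q_1|\le1$, we have $Q_2\ge a$ on $(0,a)$ or on $(-a,0)$. The points $t$ on the corresponding side of $x$ with $|x-t|<ah/2$ have $\rho(t)\ge h/2$, and they contribute at least $a^2h^2/4$.

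Now define an averaged bandwidth by

$$\Gamma_\rho:=\sqrt{2W_\rho/m_2}\ \text{ if }m=0,\qquad\Gamma_\rho:=V_\rho/m\ \text{ if }m>0.$$

It has the continuity property just stated. It equals $\rho$ if $\rho$ is constant, and $\Gamma_{\rho^{x,h}}(y)=\Gamma_\rho(x+hy)/h$.

**Lemma A.2** *Let $(\rho_n)$ be adapted and let $T_{\rho_n}1\to1$ locally uniformly. Then $\Gamma_{\rho_n}'\to0$ locally uniformly. There is a constant $C_0$, depending on $K$ only, such that for every $J$, every $\Lambda>0$ and all large $n$*

$$C_0^{-1}\le\rho_n(t)/\rho_n(x)\le C_0\qquad(x\in J,\ |t-x|\le\Lambda\rho_n(x)).\tag{15}$$

*Proof.* Let $J\Subset J'$ and $e_n:=\sup_{J'}|T_{\rho_n}1-1|$. We drop the index $\rho_n$ and put $Z:=\sqrt W$. For large $n$ the function $Z$ is positive on $J'$, and it tends to zero uniformly there. We show that $\sup_J|\Gamma'|\to0$, and that $\Gamma/\rho_n$ is bounded above and below on $J$ by positive constants depending on $K$ only.

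Let $m=0$. The bounds are (14). For the derivative we use the argument of Glaeser's (1963) inequality. By (13), $|W''|\le e_n$ on $J'$. For fixed $\zeta>0$, large $n$ and $x\in J$,

$$0\le W(x\pm\zeta Z(x))\le Z(x)^2\pm\zeta Z(x)W'(x)+e_n\zeta^2Z(x)^2/2.$$

Hence $2|Z'(x)|\le1/\zeta+e_n\zeta/2$. Let $n\to\infty$ and then $\zeta\to\infty$.

Let $m>0$. Now $|\Gamma'|\le e_n/m$ by (13). By (14) there are constants with $c_1Z\le m\rho_n\le c_2Z$, and (13) gives $2ZZ'=m\rho_n-V$. Wherever $c_1Z/2-V>0$ in $J'$, we have for large $n$

$$Z'\ge c_1/4,\qquad(c_1Z/2-V)'\ge c_1^2/8-e_n>0.$$

If this inequality held at a point of $J$, it would persist up to the right end of $J'$. Then $Z$ would increase by a fixed amount, which contradicts $Z\to0$. Similarly, wherever $V-2c_2Z>0$ we have $Z'\le-c_2/2$ and $(V-2c_2Z)'\ge c_2^2-e_n>0$. Then $Z$ would decrease by a fixed amount, which is again impossible. Thus $c_1Z/2\le V\le2c_2Z$ on $J$, as required.

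In both cases, apply the result on a slightly larger interval. For $t$ and $x$ as in (15) it gives $\Gamma(t)-\Gamma(x)=o(\rho_n(x))=o(\Gamma(x))$ uniformly, and (15) follows. ∎

**Proposition A.3** *Under the assumptions of Lemma A.2, $G$ is symmetric.*

*Proof.* Let $x_j\in J$ and $h_j\to0$. Put $G_j=G^{x_j,h_j}$ and $q_j=G(x_j+h_j)-G(x_j-h_j)$. It suffices to find a subsequence of $(G_j)$ with a linear limit.

*Step 1: a bi-Lipschitz limit.* Fix $\theta\in(0,1/4]$, and let $n_j$ be the first index with $p_{n_j}\le\theta q_j$. Then $n_j\to\infty$, and $\pi_j:=p_{n_j}/q_j\in[\kappa\theta,\theta]$ for large $j$. Put $\sigma_j:=\rho_{n_j}^{x_j,h_j}$ and $a_j:=\sigma_j(0)$. Uniformly for bounded $y$, and for large $j$,

$$G_j(y+\sigma_j(y))-G_j(y-\sigma_j(y))=\pi_j(1+o(1))\in[\kappa\theta/2,\,2\theta].\tag{16}$$

In particular $a_j<1$. By (15), for fixed $\Lambda$ and large $j$ we have $a_j/C_0\le\sigma_j\le C_0a_j$ on $[-\Lambda a_j,\Lambda a_j]$. In this range, an interval of length $2C_0a_j$ contains the window around its midpoint. An interval of length at most $2a_j/C_0$ is contained in that window. So every interval $I\subset[-\Lambda a_j,\Lambda a_j]$ satisfies

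$$\frac{\kappa\theta}2\Big(\frac{|I|}{2C_0a_j}-1\Big)\le G_j(I)\le2\theta\Big(\frac{C_0|I|}{2a_j}+1\Big).\tag{17}$$

For $\Lambda=4C_0/(\kappa\theta)$ and $I=[-\Lambda a_j,\Lambda a_j]$, the left side exceeds $1=G_j([-1,1])$. Hence $a_j\ge\kappa\theta/(4C_0)$. As $\Lambda$ was arbitrary, (17) now applies to every fixed bounded $I$ for large $j$. Taking $I=[-1,1]$ on the right gives $a_j\le4C_0\theta$. Consequently, for large $j$,

$$\frac\kappa{16C_0^2}|I|-\theta\le G_j(I)\le\frac{4C_0^2}\kappa|I|+2\theta.$$

The functions $G_j$ do not depend on $\theta$. By Helly's theorem a subsequence converges pointwise, and letting $\theta\to0$ shows that its limit $G_\infty$ is bi-Lipschitz on $\mathbb R$. By monotonicity the convergence is uniform on bounded sets.

*Step 2: the limit is linear.* For each $\theta$, the Arzelà-Ascoli theorem gives a further subsequence along which $\pi_j\to\pi_\theta\in[\kappa\theta,\theta]$ and $\sigma_j\to\sigma_\theta$ on $\mathbb R$. By (16),

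$$G_\infty(y+\sigma_\theta(y))-G_\infty(y-\sigma_\theta(y))=\pi_\theta\qquad(y\in\mathbb R).\tag{18}$$

Thus $\sigma_\theta>0$, and $\Gamma_{\sigma_j}\to\Gamma_{\sigma_\theta}$ pointwise. By Lemma A.2, $\Gamma'_{\sigma_j}\to0$ uniformly on bounded sets. Hence $\Gamma_{\sigma_\theta}$ is a constant, say $\gamma_\theta$.

Let $G_\infty$ be differentiable at $y$. By (18) the bandwidth functions $\sigma_\theta^{y,\pi_\theta}$ are uniformly bounded and converge pointwise to the constant $1/(2G_\infty'(y))$ as $\theta\to0$. The scaling and continuity of $\Gamma$ give

$$\gamma_\theta/\pi_\theta\longrightarrow1/(2G_\infty'(y)).$$

The left side does not depend on $y$. So the Lipschitz function $G_\infty$ has an almost everywhere constant derivative and is linear. ∎

*Proof of Theorem 3.1(b).* Suppose $\psi_n\to\psi$ locally uniformly for one outcome in $\Omega_0$. Since $\psi>0$, (11) and Proposition A.3 show that $G$ is symmetric.

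Suppose next that the uniform error tends to zero in probability on every $J$. By Lemma A.1 and (11), the same holds for the suprema of $R_n$, of $|T_{R_n}1-1|$ and of $|G([t-R_n(t),t+R_n(t)])/p_n-1|$. Let $J_i\uparrow(A,B)$. If $i(n)\to\infty$ slowly enough, then for every large $n$ there is an outcome for which all three suprema over $J_{i(n)}$ are below $1/i(n)$. Take $\rho_n$ to be $R_n$ at that outcome. Proposition A.3 again shows that $G$ is symmetric. ∎

### A.4 Linearization of the bias

From now on $K'$ has bounded variation. For an interval $I$ put $b(I):=\sup\{\beta(x,h):[x-h,x+h]\subset I\}$. The first lemma is a standard dyadic estimate.

**Lemma A.4** *Let $1/2\le\gamma<1$. Let $G$ be continuous and strictly increasing on $[-1,1]$, with $G(\pm1)=\pm1$ and $b([-1,1])\le b\le2^{(1-\gamma)/2}-1$. Then $G-\mathrm{id}$ is Hölder of order $\gamma$ with constant $C_\gamma b$, and $G(I)\ge c|I|^2$ for all intervals $I\subset[-1,1]$. Here $c$ is absolute and $C_\gamma\ge1$ depends on $\gamma$ only.*

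*Proof.* Bisecting an interval multiplies the mean slope of $G$ by a factor in $[1-b,1+b]$. Consider the piecewise linear interpolants of $G$ on the dyadic grids of levels $i+1$ and $i$. Their difference has Lipschitz constant at most $b(1+b)^i$ and supremum norm at most $b(1+b)^i2^{-i}$. Its Hölder constant is therefore at most $2b\,2^{-i(1-\gamma)/2}$, which is summable in $i$. A dyadic interval of level $i$ has mass at least $2\cdot4^{-i}$, and every $I$ contains a dyadic interval of length at least $|I|/4$. ∎

By rescaling, a symmetric $G$ is locally Hölder of every order below one. Also, for all sufficiently short $I\subset J$,

$$G(I')/G(I)\ge c\,(|I'|/|I|)^2\qquad(I'\subset I).\tag{19}$$

Put $M(u):=(uK(u))'$. This function has bounded variation and compact support, and $\int M=0$.

**Lemma A.5** *Let $\rho$ and $\sigma$ be bandwidth functions with values in $[h/2,3h/2]$ on $[x-2h,x+2h]$, and let $\|\cdot\|$ be the supremum norm on this interval. With constants depending on $K$ only,*

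$$\int|K_{\rho(t)}(x-t)-K_{\sigma(t)}(x-t)|\,dt\le C\|\rho-\sigma\|/h,\tag{20}$$

$$T_\rho1(x)-1=-\int M_h(x-t)\frac{\rho(t)-h}h\,dt+O(\|\rho-h\|^2/h^2).\tag{21}$$

*Proof.* By scaling let $h=1$. By (7), only $|t-x|\le2$ contribute. We have $\partial_sK_s(z)=-s^{-2}M(z/s)$ for almost all $s$, which gives (20). With $\eta=\|\rho-1\|$, the remainder in (21) is at most

$$\int_{1-\eta}^{1+\eta}\int|s^{-2}M(z/s)-M(z)|\,dz\,ds.$$

The inner integral is $O(|s-1|)$ because $M$ has bounded variation and compact support. ∎

Let $U:=\frac12 1_{[-1,1]}$. Let $\phi$ be the convolution of $U$ with $u\mapsto uK(u)$ if $\nu=1$, and with $u\mapsto\int_{-\infty}^uvK(v)\,dv$ if $\nu=2$. Then $\phi$ is supported in $[-2,2]$ and $\phi^{(\nu)}=M*U$ is continuous. The integral of $\phi$ is $m$ or $-m_2$ respectively, so it is not zero. For continuous $f$ put

$$D_hf:=M_h*U_h*f=h^\nu(\phi_h*f)^{(\nu)}.$$

We use two classical facts on $f\in\mathcal H_\nu^\alpha$, see DeVore and Lorentz (1993). By Whitney's theorem, $f$ is within $O(h^\alpha)$ of a polynomial of degree less than $\nu$ on $[x-2h,x+2h]$, locally uniformly in $x$. In particular $K_h*f-f=O(h^\alpha)$. By Marchaud's inequality, $f$ is locally Hölder of every order below $\min(\alpha,1)$, and locally Lipschitz if $\alpha>1$. In particular,

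$$f\in\mathcal H_\nu^\alpha\ \Longrightarrow\ f\text{ is locally Hölder of order }\min(3\alpha/4,1)\ge\alpha/2.\tag{22}$$

The next lemma is a linear inverse theorem of a familiar type, cf. Shapiro (1969).

**Lemma A.6** *Let $f$ be continuous and $0<\alpha\le\nu$. Then $D_hf=O(h^\alpha)$ locally uniformly if and only if $f\in\mathcal H_\nu^\alpha$.*

*Proof.* The operator $D_h$ annihilates polynomials of degree less than $\nu$, so Whitney's theorem gives the "if" part.

For the converse, multiplying $\phi$ by a constant and translating it preserve the hypothesis. So assume $\int\phi=1$ and $\int u\phi(u)\,du=0$. The functions $F^h:=\phi_h*f$ have $\nu$-th derivative $O(h^{\alpha-\nu})$. Since convolutions commute,

$$F^h-F^{h/2}=(F^h-\phi_{h/2}*F^h)-(F^{h/2}-\phi_h*F^{h/2}).$$

Both brackets are $O(h^\alpha)$ by Taylor's formula. Summing over $h,h/2,\dots$ gives $f-F^h=O(h^\alpha)$. The $\nu$-th difference of $F^h$ with step $h$ is $O(h^\alpha)$, and hence so is that of $f$. ∎

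**Lemma A.7** *Let $G$ be symmetric, and let $T_{r_p}1-1=O(p^\tau)$ locally uniformly for some $\tau>0$. Then $G$ has a positive derivative which is locally Hölder of some order $\tau'>0$.*

*Proof. Step 1: improvement over one scale.* Put $\theta:=1/(32C_{1/2})$. We claim that there is a $\delta>0$, depending on $K$ only, with the following property for every continuous strictly increasing $G$ on an interval $I=[x-d,x+d]$. If $0<b\le\delta$, $b(I)\le b$ and

$$|T_{r_p}1(t)-1|\le\delta b\qquad(|t-x|\le d/2,\ 0<p\le G(I)/20),$$

then $\beta(x,\theta d)\le b/2$.

Normalize to $I=[-1,1]$ and $G(\pm1)=\pm1$. For small $\delta$, Lemma A.4 shows that $r_p$ exists and is below $1/4$ on $[-3/4,3/4]$. By (7) the hypothesis is therefore meaningful.

If the claim fails, there are counterexamples $G_j,b_j$ with $\delta_j\to0$. By Lemma A.4, a subsequence of $H_j:=(G_j-\mathrm{id})/b_j$ converges uniformly to a function $H$ with $|H|\le C_{1/2}$. Fix $h\le1/20$, and let $\rho_j$ be the function $r_{2h}$ belonging to $G_j$. Uniformly for $|t|\le3/4$,

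$$\frac{\rho_j(t)-h}{b_j}=-\frac{H_j(t+\rho_j(t))-H_j(t-\rho_j(t))}2\longrightarrow-h\,(U_h*H)'(t).$$

Divide (21) by $b_j$ and let $j\to\infty$. This gives $(\phi_h*H)^{(\nu+1)}=0$ on $[-1/2,1/2]$. Letting $h\to0$, we see that $H$ is a polynomial of degree at most two there. Hence $|H(\theta)-2H(0)+H(-\theta)|\le16C_{1/2}\theta^2$. So the quotient $\beta(0,\theta)/b_j$ for $G_j$ has a limit of at most $8C_{1/2}\theta=1/4$. This contradiction proves the claim.

*Step 2: iteration.* Let $J\Subset J'$. Since $G$ is locally Hölder of order $1/2$, there is a $C'$ such that $|T_{r_p}1-1|\le C's^{\tau/2}$ on $J'$ whenever $s$ is small and $p\le G(I)$ for an interval $I\subset J'$ of length at most $2s$. Put $\zeta:=\max(1/2,\theta^{\tau/2})$, and let $J_i$ be $J$ enlarged by $2d\theta^i$ on both sides. Choose $d$ so small that $J_0\subset J'$, $C'd^{\tau/2}\le\delta^2$, and the following holds for $i=0$:

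$$\beta(x,h)\le\delta\zeta^i\qquad(x\in J_i,\ h\le d\theta^i).$$

Suppose it holds for $i$, and let $x\in J_{i+1}$ and $h\le d\theta^{i+1}$. Then Step 1 applies to $[x-h/\theta,x+h/\theta]\subset J_i$ with $b=\delta\zeta^i$, and gives the statement for $i+1$. Thus $\beta(x,h)=O(h^{\tau'})$ on $J$, where $\theta^{\tau'}=\zeta$.

*Step 3: the derivative.* Let $g_i$ be the step function of the mean slopes of $G$ on the dyadic subintervals of $J$ of level $i$. Both $\log g_{i+1}-\log g_i$ and the jumps of $\log g_i$ are uniformly $O(2^{-i\tau'})$. So $\log g_i$ converges uniformly to a function $\log g$ which is Hölder of order $\tau'$, and $G'=g$ on $J$. ∎

### A.5 The rate of convergence

Fix an outcome in $\Omega_0$ and intervals $J\Subset J'$, and write $\varepsilon_n=\varepsilon_n(J')$. All estimates below are uniform in $x\in J$ and in $p$ with

$$|p/p_n-1|\le1/n.\tag{23}$$

*Replacing $R_n$ by $r_p$.* Let $G$ be symmetric. Since $1/n=O(\varepsilon_n)$, Lemma A.1 shows that the concentric windows with half-widths $R_n(t)$ and $r_p(t)$ have mass ratio $1+O(\varepsilon_n)$ for $t$ near $J$. Apply (19), with $I$ the larger window and $I'$ one component of the difference. This gives $r_p/R_n=1+O(\varepsilon_n^{1/2})$. By (12) we may use (20) with $h=R_n(x)$. Together with Lemma A.1 we obtain

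$$\psi_n(x)-T_{r_p}\psi(x)=O(\varepsilon_n^{1/2}).\tag{24}$$

If $G$ has a continuous positive derivative, then it is symmetric and (19) holds without the square. In that case the bound in (24) improves to $O(\varepsilon_n)=O(\sqrt{\ell_n/p_n})$.

*An expansion.* Suppose that $g=G'$ is positive and locally Hölder of order $\tau\in(0,1]$. Define $h$ by $p=2hg(x)$. Let $|t-x|\le2h$ and $r=r_p(t)$. The equation $2hg(x)=\int_{t-r}^{t+r}g$ first gives $r-h=O(h^{1+\tau})$, and then

$$2hg(x)=2h\,(U_h*g)(t)+2(r-h)g(x)+O(h^{1+2\tau}).$$

Inserting this in (21) and using $\int M=0$ yields

$$T_{r_p}1(x)-1=D_hg(x)/g(x)+O(h^{2\tau}).$$

By (20) with $\sigma\equiv h$, and by (22) for $\psi$,

$$T_{r_p}\psi(x)-\psi(x)T_{r_p}1(x)=(K_h*\psi-\psi)(x)+O(h^{\tau+\alpha/2})=O(h^\alpha+h^{2\tau}).$$

Altogether,

$$\psi_n(x)-\psi(x)=\frac{\psi(x)}{g(x)}D_hg(x)+O\big(\sqrt{\ell_n/p_n}+h^{\min(\alpha,2\tau)}\big).\tag{25}$$

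*Proof of Theorem 3.2(a).* By (22) we may take $\tau=\alpha/2$. Put $p=p_n$ in (25) and apply Lemma A.6. ∎

*Proof of Theorem 3.2(b).* Choose an outcome in $\Omega_0$ for which (5) holds. By (11) and Proposition A.3, $G$ is symmetric. The sequence $p_n$ is eventually decreasing with $p_{n+1}/p_n\ge1-1/n$. So every small $p$ satisfies (23) for some $n$, and $\psi_n-\psi=O(p^\alpha)$ for that $n$.

By Lemma A.4, $G$ is locally Hölder of order $(\alpha+1)/(2\alpha+1)$, so that $\varepsilon_n=O(p^{\alpha/2})$. By (19), $r_p=O(p^{1/2})$ locally uniformly. Hence (24), (7), (10) and (22) give

$$T_{r_p}1-1=O(p^{\alpha/4})\quad\text{locally uniformly.}$$

By Lemma A.7, $g=G'$ exists, is positive, and is locally Hölder of some order $\tau\in(0,1]$.

Now (25) applies to every $x\in J$ and every small $h$, with $\sqrt{\ell_n/p_n}=O(h^\alpha)$. Since $\psi>0$, it gives $D_hg=O(h^{\min(\alpha,2\tau)})$ locally uniformly. By Lemma A.6, $g\in\mathcal H_\nu^{\min(\alpha,2\tau)}$. If $2\tau\ge\alpha$, the proof is complete. Otherwise (22) allows us to replace $\tau$ by $\min(3\tau/2,1)$ and to repeat the argument. As $\alpha\le2$, we reach $2\tau\ge\alpha$ after finitely many steps. ∎
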